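# BoxCut: Halving the exponent of globally optimal 0–1 loss minimization in maxout networks

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Miao and Little (2025) minimize the number of misclassifications of a rank-$K$ maxout neuron on $N$ points in $\mathbb R^D$ in time $O(N^{DK+1})$. This paper gives a deterministic exact algorithm that takes time $O(N^{DK/2+\varepsilon})$ and space $O(N^D)$, for all fixed $D,K\ge2$ and $\varepsilon>0$. It needs no general position assumption, and it applies whenever the loss of a point is determined by its position relative to $K$ hyperplanes. This includes threshold networks of any depth and some, but not all, two-layer ReLU networks. We also show that for $D\ge4$, any exponent below $(D-1)K/2$ would beat exhaustive search for Max-Cut.

## 1 Introduction

A classifier built from a few hyperplanes is small enough to be inspected, which matters when its decisions must be justified. For such a model one would like the parameters that make the fewest training errors. Gradient descent on a surrogate loss does not guarantee this.

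The exact problem is hard. When the dimension $D$ is part of the input, deciding whether two halfspaces fit the data is NP-complete (Megiddo, 1988; Blum & Rivest, 1992). For fixed $D$, one halfspace can be fitted in time $O(N^D)$, and Munteanu et al. (2026) show that this exponent is optimal under the affine degeneracy conjecture.

Our starting point is the Deep-ICE algorithm of He et al. (2025). It evaluates every oriented $K$-combination of hyperplanes spanned by data points, in time $O(N^{DK+1})$ and with a stated space bound of $O(N^{D(K-1)})$. Somewhat better bounds are known in computational geometry. Updating the loss while walking through the dual arrangement removes a factor of $N$, as in the $O(N^6)$ algorithm of Nuntasombat et al. (2026) for $D=3$, $K=2$. Dobkin & Gunopulos (1995) obtain $O(N^{DK-1}\log N)$ for $D=2,3$. For $D=K=2$, Glazenburg et al. (2024) give output-sensitive algorithms whose worst case is near-cubic. All these bounds save an additive constant in the exponent. The one exception we know is the plane, where the dynamic program of Fischer (1995) for convex polygons has an exponent independent of $K$.

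The closest work in method concerns axis-parallel boxes. Overmars & Yap (1991) halved the exponent of Klee's measure problem by partitioning space so that cells avoid faces of codimension two. Chan (2013) recast this as a recursion that alternates cutting and simplifying, and Barbay et al. (2014) used these methods for maximum-weight boxes. We borrow Chan's scheme. The new steps are to replace each coordinate axis by the $D$-dimensional parameter space of a hidden unit, and to simplify by compressing a list of candidate hyperplanes for each unit.

The results are as follows.

- **Half the exponent.** We solve the problem exactly in time $O(N^{DK/2+\varepsilon})$ (Theorem 3). In particular, two hyperplanes cost only a factor $N^\varepsilon$ more than the known bound for one.
- **Less memory and fewer assumptions.** The space is $O(N^D)$ for every fixed $K$. The data may be degenerate, and each point may have its own real-valued loss table.
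- **A barrier to further progress.** A reduction from Max-Cut shows what an exponent below $(D-1)K/2$ would imply (Theorem 4).

He et al. also state their bound for all two-layer ReLU networks. Our result covers ReLU networks with two hidden units or with output weights of one sign. It does not cover the remaining ones, and Proposition 1 shows that predicting from hyperplane sides alone, as Deep-ICE does, is not exact for them.

Section 2 develops the algorithm, Section 3 compares it with earlier bounds and states the barrier, and Section 4 lists open questions. All proofs are in Appendix A.

## 2 Theory

Throughout, $D,K\ge2$ are fixed and $[K]=\{1,\dots,K\}$. Arithmetic operations and comparisons on real numbers have unit cost. Constants in $O(\cdot)$ may depend on every parameter declared fixed.

### 2.1 Arrangements and cuttings

We use two published results. A *simplex* is an intersection of at most $D+1$ closed halfspaces of $\mathbb R^D$ with nonempty interior. It may be unbounded.

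**Theorem 1** (Edelsbrunner et al., 1986; 1993). *An arrangement of $m\ge1$ hyperplanes in $\mathbb R^D$ has $O(m^D)$ relatively open faces of all dimensions. A point in each face can be computed in total time $O(m^D)$.*

**Theorem 2** (Chazelle & Friedman, 1990; Chazelle, 1993; Matoušek, 1995). *There is a constant $c_D$, depending only on $D$, with the following property. For fixed $r\ge1$ and any multiset of $m$ hyperplanes in $\mathbb R^D$, one can deterministically compute, in time $O(m+1)$, at most $c_Dr^D$ simplices covering $\mathbb R^D$, the interior of each meeting at most $m/r$ of the hyperplanes.*

### 2.2 Problem specification

The data are points $x_1,\dots,x_N\in\mathbb R^D$ with labels $t_n\in\{1,-1\}$. Put $\bar x=(x,1)$. For $w\in\mathbb R^{D+1}$ let
$$s_n(w)=\operatorname{sgn}(w\cdot\bar x_n)\in\Sigma=\{-1,0,1\}.$$
Given a table $L_n:\Sigma^K\to\mathbb R$ for each point, the *sign-pattern problem* is to minimize
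$$E(W)=\sum_{n=1}^N L_n\big(s_n(w_1),\dots,s_n(w_K)\big)\tag{1}$$
over all $W=(w_1,\dots,w_K)\in(\mathbb R^{D+1})^K$.

A rank-$K$ maxout neuron predicts the sign of $\max_k w_k\cdot\bar x$. In all models, an output of zero is assigned to one fixed class, and either choice is allowed. The sign of a maximum is the maximum of the signs, so the 0–1 loss of a maxout neuron has the form (1).

Positive scaling preserves signs. We may therefore take every $w_k$ in
$$\Omega=\mathbb R^D\times\{-1,0,1\}.$$
For each $b\in\{-1,0,1\}$, apply Theorem 1 to the hyperplanes $\{u:u\cdot x_n+b=0\}$ with $x_n\ne0$. In time $O(N^D)$ this gives a list $P^*\subset\Omega$ of size $O(N^D)$ that realizes every possible sign vector $(s_n(w))_{n\le N}$.

**A recursive specification.** An *instance* $I$ consists of an index set $X\subseteq[N]$ and, for each $k$, a nonempty finite list $P_k\subset\Omega$ of *candidates* with costs $c_k:P_k\to\mathbb R$. The task is to minimize
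$$E_I(W)=\sum_{k=1}^Kc_k(w_k)+\sum_{n\in X}L_n\big(s_n(w_1),\dots,s_n(w_K)\big)\tag{2}$$
over $P_1\times\dots\times P_K$. Problem (1) is the instance with $X=[N]$, $P_k=P^*$ and $c_k=0$. Taking for $P_k$ the oriented hyperplanes spanned by data points gives a search space containing that of Deep-ICE.

### 2.3 An efficient box generator

A *cell* is a set $F\times\{b\}\subseteq\Omega$, where $F$ is a relatively open face of a simplex, possibly its interior. An index $n$ *crosses* a cell if $s_n$ is not constant on it. Crossing and membership can both be tested in constant time.

**Lemma 1.** *There is a constant $C$, depending only on $D$, with the following property. For fixed $r\ge1$ and any multiset of $m$ indices, one can cover $\Omega$ in time $O(m+1)$ by at most $Cr^D$ cells, each crossed by at most $m/r$ members of the multiset.*

A *box* is a product $B=\Delta_1\times\dots\times\Delta_K$ of cells. An index is *shared* in $B$ if it crosses at least two of these $K$ factors. Only shared indices couple the hidden units, since inside $B$ the loss of any other index depends on at most one unit.

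Cutting every factor with parameter $r$ creates about $r^{DK}$ boxes. If each cut is adapted to the earlier ones, the number of shared indices falls by a factor of about $r^2$. This is the source of the halved exponent.

**Lemma 2** (Box generator). *There is a constant $A$, depending only on $D$ and $K$, with the following property. For fixed $\rho\ge1$ and any set $X$ of $m\ge1$ indices, one can cover $\Omega^K$ in time $O(m)$ by at most $A\rho^{DK/2}$ boxes, in each of which at most $m/\rho$ indices of $X$ are shared.*

Both lemmas are proved in Appendix A.1.

### 2.4 The BoxCut algorithm and loss fusion

To recurse on a box, we fuse the losses of its unshared indices into the costs $c_k$. We must also shorten the candidate lists, as otherwise every recursive call could cost $N^D$. One routine does both jobs. It is a batched form of point location by recursive cuttings (Clarkson, 1987).

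**Lemma 3** (Batched evaluation). *Fix $\delta>0$. Let $P\subset\Omega$ be a finite list, let $Y$ be a set of $m$ indices, and let $\lambda_n:\Sigma\to\mathbb R$ for $n\in Y$. In time $O(|P|\log(m+2)+(m+1)^{D+\delta})$ and space $O(|P|+m+1)$ one can compute*

1. *the sum $\sum_{n\in Y}\lambda_n(s_n(w))$ for every $w\in P$, and*
2. *a partition of $P$ into $O((m+1)^{D+\delta})$ classes, on each of which every $s_n$ with $n\in Y$ is constant.*

**Lemma 4** (Loss fusion). *Fix $\delta>0$. Let $I$ be an instance with $|X|=m$ and lists of length at most $p$. Let $B=\Delta_1\times\dots\times\Delta_K$ be a box with every $P_k\cap\Delta_k$ nonempty, and let $X'\subseteq X$ be its shared indices. In time $O(p\log(m+2)+(m+1)^{D+\delta})$ one can compute an instance $I_B$, with index set $X'$ and lists $P'_k\subseteq P_k\cap\Delta_k$, such that*

1. *$|P'_k|=O((|X'|+1)^{D+\delta})$ for every $k$;*
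2. *$E_{I_B}=E_I$ on $\prod_kP'_k$;*
3. *$\prod_kP'_k$ contains a minimizer of $E_I$ over $\prod_k(P_k\cap\Delta_k)$.*

The proofs are in Appendix A.2. BoxCut generates the boxes of Lemma 2 and solves each $I_B$ recursively (Algorithm 1 in Appendix A.3).

**Theorem 3** (Main theorem). *Fix $D,K\ge2$ and $\varepsilon>0$. For arbitrary points and loss tables, BoxCut deterministically finds a global minimizer of (1) in time*
$$O\big(N^{DK/2+\varepsilon}\big)$$
*and space $O(N^D)$. In particular, these bounds hold for minimizing the 0–1 loss of a rank-$K$ maxout neuron. They also hold for every instance (2) whose lists have length $O(N^D)$.*

Appendix A.4 gives the analysis.

**Extension to deep networks and ReLU networks.** Following He et al., a two-layer ReLU network computes $f(x)=\sum_kz_k\max(0,w_k\cdot\bar x)$ with $z_k\in\{1,-1\}$. The magnitudes of the output weights are absorbed into the $w_k$.

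**Corollary 1.** *The bounds of Theorem 3 hold for minimizing the 0–1 loss over each of the following classes:*

1. *linear threshold networks of any fixed architecture with a binary output, in which only the $K$ units of the first layer read the input;*
2. *two-layer ReLU networks with $K$ hidden units and $z_1=\dots=z_K$;*
3. *all two-layer ReLU networks with $K=2$ hidden units.*

With three units and mixed signs, the prediction of a ReLU network also depends on the magnitudes of the activations.

**Proposition 1.** *There are 56 labelled points in general position in $\mathbb R^2$ that a ReLU network with three hidden units classifies without error, but on which every classifier of the form $\psi(\operatorname{sgn}(w_1\cdot\bar x),\operatorname{sgn}(w_2\cdot\bar x),\operatorname{sgn}(w_3\cdot\bar x))$ makes an error.*

Both statements are proved in Appendix A.5. The sequential algorithm of He et al. evaluates a configuration from a table of hyperplane sides, so their argument does not establish exactness for such networks. Exact training of constant-size ReLU networks is also the subject of the recent preprint arXiv:2612.42320, and we claim no priority for this observation.

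## 3 Comparative analysis

Our comparison is between worst-case bounds. We report no experiments.

**BoxCut vs. earlier exact algorithms.** Table 1 lists the exponents for a maxout neuron. For $D=2$ and large $K$, the dynamic program of Fischer (1995) remains faster. It relies on planar convexity and does not address the general problem (1).

| $D$ | $K$ | Deep-ICE | Best earlier bound known to us | BoxCut |
|---|---|---|---|---|
| 2 | 2 | 5 | 3 (Dobkin & Gunopulos; Glazenburg et al.) | **2** |
| 2 | 3 | 7 | 5 (Dobkin & Gunopulos) | **3** |
| 3 | 2 | 7 | 5 (Dobkin & Gunopulos) | **3** |
| 3 | $\ge3$ | $3K+1$ | $3K-1$ (Dobkin & Gunopulos) | $\mathbf{3K/2}$ |
| $\ge4$ | $\ge2$ | $DK+1$ | $DK$ (arrangement traversal) | $\mathbf{DK/2}$ |

*Table 1: Exponent of $N$ in the running time, ignoring logarithmic and $N^\varepsilon$ factors.*

**How much room is left.** The Exponential Time Hypothesis and several related hypotheses were recently refuted (see Aggarwal, 2026, for an account). We therefore state the barrier as an unconditional reduction.

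**Theorem 4.** *Fix $D\ge4$ and $K\ge2$. Max-Cut on any graph with $\nu$ vertices reduces to minimizing the 0–1 loss of a rank-$K$ maxout neuron on at most*
$$N=2^{\,2\nu/((D-1)K)+O(\sqrt\nu)}$$
*labelled points in $\mathbb Q^D$, with repetitions allowed. The coordinates have $O(\nu)$ bits, and the reduction takes time $N\operatorname{poly}(\nu)$.*

The proof is in Appendix A.6. Suppose the training problem can be solved in time $N^e$, with $e\ge1$, times a polynomial in the bit length of the coordinates. Then Max-Cut can be solved in time $2^{2e\nu/((D-1)K)+o(\nu)}$.

Thus any $e<(D-1)K/2$ beats the $2^\nu$ bound of exhaustive search by an exponential factor. To our knowledge, this has been done for general graphs only by algebraic methods, beginning with Williams (2005). Exponents $e=o(DK)$ would solve Max-Cut in time $O(2^{\gamma\nu})$ for every $\gamma>0$, which as far as we know remains open for dense graphs.

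## 4 Discussion and conclusion

Exact training of a maxout neuron does not require visiting every combination of hyperplanes. It suffices to refine the parameter space until no data point is undecided for two units at once, and to optimize the units separately from there. This lowers the exponent from $DK+1$ to $DK/2+\varepsilon$.

Three questions remain. The constants in our analysis are large, so a practical version would need cheaper cuttings. Theorem 4 leaves room for a further constant-factor gain in the exponent by algebraic methods. Finally, we do not know whether a comparable saving is possible for ReLU networks with $K\ge3$ and output weights of both signs.

## A Proofs

### A.1 Proof of the box generator

**Proof of Lemma 1.** Fix $b\in\{-1,0,1\}$. If $x_n=0$, the function $u\mapsto u\cdot x_n+b$ is constant, and $n$ crosses no cell. Apply Theorem 2 to the zero sets of the other functions. Take the cell $F\times\{b\}$ for every relatively open face $F$ of every simplex. Over the three values of $b$, this gives at most $3\cdot2^{D+1}c_Dr^D$ cells, and they cover $\Omega$.

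An affine function maps $F$ onto a point or an open interval. If its sign is not constant on $F$, it therefore takes both a positive and a negative value there. It then does so in the interior of the simplex as well, so its zero set meets that interior. Hence at most $m/r$ members of the multiset cross $F\times\{b\}$. ∎

**Proof of Lemma 2.** Put $r=K\sqrt\rho$. We choose the factors in order, maintaining that each is crossed by at most $m/r$ indices of $X$.

Suppose $\Delta_1,\dots,\Delta_{k-1}$ have been chosen. Let $Y_k\subseteq X$ be the indices that cross at least one of them, so that $|Y_k|\le(k-1)m/r$. Form a multiset from one copy of $X$ and, if $Y_k\neq\emptyset$, a further $\mu=\lceil m/|Y_k|\rceil$ copies of $Y_k$. It has at most $3m$ members.

Apply Lemma 1 to this multiset with parameter $3r$, and branch over all resulting cells $\Delta_k$. Each is crossed by at most $m/r$ members. In particular it is crossed by at most $m/r$ indices of $X$. If $Y_k\ne\emptyset$, the number of indices of $Y_k$ that cross it is at most
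$$\frac{m}{r\mu}\le\frac{|Y_k|}{r}\le\frac{(k-1)m}{r^2}.$$

At every step the available cells cover $\Omega$, so the boxes cover $\Omega^K$. Their number is at most
$$\big(C(3r)^D\big)^K=C^K(3K)^{DK}\rho^{DK/2}.$$
An index shared in a box crosses $\Delta_j$ and $\Delta_k$ for some $j<k$. It therefore belongs to $Y_k$ and crosses $\Delta_k$. So the number of shared indices is at most $\sum_k(k-1)m/r^2\le m/\rho$. The construction makes a constant number of calls to Lemma 1, each taking time $O(m)$. ∎

### A.2 Proof of loss fusion

**Proof of Lemma 3.** Fix an integer $q\ge2$ with $Cq^D\le q^{D+\delta}$. Give each candidate a running sum, initially zero, and proceed recursively.

If $Y$ is empty, output $P$ as one class. Otherwise apply Lemma 1 to $Y$ with parameter $q$, and move each candidate to the first cell that contains it. For each cell that receives a candidate, the indices that do not cross it contribute the same total to all its candidates. Compute this total once and add it to their running sums. Then recurse on these candidates with the indices that cross the cell.

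Along the path followed by a candidate, each index is dropped exactly once. At that moment its sign is constant on the current cell and its contribution is added. Both outputs are therefore correct.

For the bounds, assume $m\ge1$. At depth $t$ there are at most $q^{(D+\delta)t}$ calls, each with at most $m/q^t$ indices. The depth is thus at most $T=\lfloor\log_qm\rfloor+1$, and there are at most $q^{(D+\delta)T}\le(qm)^{D+\delta}$ classes. Handling candidates takes time $O(|P|)$ per level. All other work takes time
$$O\Big(\sum_{t\le T}q^{(D+\delta)t}\,(1+m/q^t)\Big)=O(m^{D+\delta}).$$
Candidates are moved and never copied, and the index sets on the recursion stack shrink geometrically. This gives the space bound. ∎

**Proof of Lemma 4.** Compute $Q_k=P_k\cap\Delta_k$ and $X'$ by scanning. Assign each $n\in X\setminus X'$ to the unique $k$ such that $n$ crosses $\Delta_k$, or to $k=1$ if it crosses no factor. Let $X_k$ be the set of indices assigned to $k$.

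For $n\in X_k$ and $j\ne k$, the sign $s_n$ has a constant value $\sigma_{nj}$ on $\Delta_j$. Define
$$\lambda_n(\sigma)=L_n(\sigma_{n1},\dots,\sigma_{n,k-1},\sigma,\sigma_{n,k+1},\dots,\sigma_{nK}),$$
$$c'_k(w)=c_k(w)+\sum_{n\in X_k}\lambda_n(s_n(w))\qquad(w\in Q_k).$$
Lemma 3, applied to $Q_k$ and $X_k$, computes all the new costs. For every $W\in\prod_kQ_k$ we have
$$E_I(W)=\sum_kc'_k(w_k)+\sum_{n\in X'}L_n\big(s_n(w_1),\dots,s_n(w_K)\big).\tag{3}$$

Apply Lemma 3 again, to $Q_k$ and $X'$ with all $\lambda_n=0$. Form $P'_k$ by keeping one candidate of least cost $c'_k$ from each class. Let $I_B$ have index set $X'$, lists $P'_k$ and costs $c'_k$.

The time bound and statement 1 follow from Lemma 3, and statement 2 is (3). For statement 3, take a minimizer over $\prod_kQ_k$ and replace each $w_k$ by the candidate kept from its class. The second sum in (3) is unchanged, and the first does not increase. ∎

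### A.3 Algorithm

**Algorithm 1: $\mathrm{BoxCut}(I)$**

**Input:** an instance $I$ with index set $X$, lists $P_k$ and costs $c_k$. The constants $\rho$ and $\delta$ are chosen in Appendix A.4.

**Output:** a minimizer of $E_I$ and its value.

1. If $X=\emptyset$, return a cheapest candidate from each list, together with the sum of their costs.
2. Generate the boxes of Lemma 2 for $X$ and $\rho$.
3. For each box $B=\Delta_1\times\dots\times\Delta_K$ with every $P_k\cap\Delta_k$ nonempty, construct $I_B$ by Lemma 4 and call $\mathrm{BoxCut}(I_B)$.
4. Return a result of least value among these calls.

### A.4 Correctness and complexity analysis

**Proof of Theorem 3.** By Section 2.2 it suffices to treat an instance with lists of length $O(N^D)$, and we may assume $N\ge2$. Put $\alpha=DK/2$ and $\delta=\varepsilon/2$. Since $K\ge2$, we have $\alpha\ge D$. Fix $\rho\ge2$ with $A\le\rho^\delta$, which is possible because $A$ does not depend on $\rho$. Each call then has at most $\rho^{\alpha+\delta}$ children.

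*Correctness.* We use induction on $|X|$. If $X$ is empty, (2) is a sum of independent terms and step 1 minimizes it. Otherwise each child has at most $|X|/\rho<|X|$ indices. By induction and Lemma 4, the call for $B$ returns a minimizer of $E_I$ over $B\cap\prod_kP_k$, with its value. The boxes cover $\Omega^K$, so step 4 returns a global minimizer.

*Time.* A call at depth $t$ has at most $N_t=N/\rho^t$ indices. If it is not a leaf, then $N_t\ge1$, so $t\le\log_\rho N$. Its lists have length $O(N_t^{D+\delta})$. This holds by assumption at the root and by Lemma 4 elsewhere, with a constant that does not depend on $t$.

Such a call constructs all its children in time $O(N_t^{D+\delta}\log N)$. A leaf has lists of constant length, and we charge its cost to its parent. The total time at depth $t$ is therefore of order at most
$$\rho^{(\alpha+\delta)t}N_t^{D+\delta}\log N\;\le\;\rho^{(\alpha+\delta)t}N_t^{\alpha+\delta}\log N\;=\;N^{\alpha+\delta}\log N.$$
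Summing over $t$ gives $O(N^{\alpha+\delta}\log^2N)=O(N^{DK/2+\varepsilon})$.

*Space.* Process the children one at a time. A child's lists are sublists of its parent's. So the parent can set the other candidates aside during the call and put them back afterwards. Costs are updated in place, and are restored on return by applying Lemma 3 to $Q_k$ and $X_k$ with the functions $-\lambda_n$. This changes the time by a constant factor.

Each entry of the initial lists is now stored once. Apart from these entries, a call on the stack holds its index set, a constant number of boxes and its best solution so far. The index sets shrink geometrically. Including the workspace of Lemma 3, the total is $O(N^D)$. ∎

### A.5 Threshold and ReLU networks

**Proof of Corollary 1.** In case 1, the later layers compute one of at most $2^{2^K}$ Boolean functions of the first layer. The list of these functions, with weights realizing each, depends only on the architecture. For each function the loss has the form (1). Apply Theorem 3 to each and keep the best result.

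In case 2, the sign of $f(x_n)$ is $z_1$ if some $s_n(w_k)=1$, and is zero otherwise. For each value of $z_1$, the loss again has the form (1).

In case 3, it remains to treat $f=\max(0,a)-\max(0,b)$, where $a=w_1\cdot\bar x$ and $b=w_2\cdot\bar x$. Here
$$f>0\iff a>0\text{ and }a-b>0,\qquad\quad f<0\iff b>0\text{ and }b-a>0.$$
Depending on the class assigned to zero, one of these two conditions determines the prediction. The loss therefore has the form (1) in the variables $(w_1,w_1-w_2)$ or $(w_2,w_2-w_1)$. Both changes of variables are bijections. ∎

**Proof of Proposition 1.** On the plane with coordinates $(a,b)$, let
$$f(a,b)=\max(0,2+a+b)-\max(0,2a)-\max(0,2b).$$
If $2+a+b\ge0$, then $f=2-|a|-|b|$. Otherwise $f\le0$ and $|a|+|b|>2$. Thus $f>0$ exactly on the diamond $|a|+|b|<2$. One of the networks $f$ and $-f$ assigns the diamond to one class and its complement to the other. Label the data by this network.

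On the circle of radius $3/2$ about the origin, place seven distinct points very near each multiple of $45^\circ$. Since $3/2<2<3\sqrt2/2$, the eight clusters have alternating labels. No three of the points are collinear.

Given $w_1,w_2,w_3$, the nonzero ones vanish at no more than six points of the circle in total. Choose from each cluster a data point that is not among these. The eight chosen points divide the circle into eight arcs, and some arc contains none of the zeros. Its endpoints have the same sign pattern and opposite labels. ∎

### A.6 Reduction from Max-Cut

The grid gadgets below are modelled on the reductions for boxes by Chan (2010) and Backurs et al. (2016). Chinese remaindering and the moment curve are standard devices.

**Proof of Theorem 4.** Let $G$ have $\nu$ vertices, with $\nu$ large. In this proof $x_1,\dots,x_D$ denote the coordinates of a point $x$. Put $d=D-1$ and $\hat x=(x_3,\dots,x_D,1)\in\mathbb R^d$.

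A unit *fires* at $x$ if its value there is assigned to class $+1$. The set where a unit fires is convex, and so is its complement. A neuron predicts $+1$ exactly when some unit fires, so the region where it predicts $-1$ is convex.

We use a large integer $M$ depending only on $D$ and $K$, and small numbers $\eta,\xi>0$ that are fixed in Step 5.

*Step 1: encoding cuts.* Put
$$\ell=\lceil\sqrt\nu\rceil,\qquad h=\lceil\nu/(dK\ell)\rceil,\qquad H=2^{(\ell+1)h}=2^{\nu/(dK)+O(\sqrt\nu)}.$$
Split the vertices into $dKh$ blocks of at most $\ell$ vertices, and assign $h$ blocks to each pair $(k,a)\in[K]\times[d]$. Give each block its own prime in $(2^\ell,2^{\ell+1})$. There are enough such primes by the prime number theorem.

Any vectors $v_1,\dots,v_K\in\mathbb Z^d$ encode a cut. In a block with pair $(k,a)$ and prime $p$, the sides of the vertices are the lowest bits of $v_{k,a}\bmod p$. All the primes exceed $M$. By the Chinese remainder theorem, every cut is therefore encoded by *standard* vectors, whose entries are multiples of $M$ in $[0,MH)$.

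*Step 2: model neurons.* For $k\in[K]$ let
$$g_k(x)=-(k^4+x_4k^3+x_3k^2+x_2k+x_1).$$
The *model neuron* of $v_1,\dots,v_K$ has the units $g_k(x)+\eta\,v_k\cdot\hat x$.

For $k,l\in[K]$, possibly equal, let $o_{kl}$ be the integer point with $x_5=\dots=x_D=0$ and
$$t^4+x_4t^3+x_3t^2+x_2t+x_1=(t-k)^2(t-l)^2.$$
At $o_{kl}$ we have $g_k=g_l=0$, and every other $g_j$ is at most $-1$.

*Step 3: control points.* For each $k$ define $D+1$ *probes* on the hyperplane $g_k=0$. Let $q_{k,1}=o_{kk}$. For $2\le i\le D$, obtain $q_{k,i}$ from $q_{k,1}$ by increasing $x_i$ by $1/M$ and adjusting $x_1$ to keep $g_k=0$. Let $T_k$ be the convex hull of these $D$ points. For large $M$, we have $g_j\le-1/2$ on $T_k$ for all $j\ne k$.

Choose a positive integer $S=O(H)$ that bounds $|v\cdot\hat q|$ for all standard $v$ and all $q\in\bigcup_kT_k$. The last probe is
$$q_{k,0}=(1-\tau)q_{k,1}+\tau q_{k,2},\qquad\tau=1/(4S).$$
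For standard $v$, the number $v\cdot\hat q$ is an integer at every probe $q$.

Let $e_1$ be the first unit vector. For each probe $q$ and each integer $s$ with $|s|\le S$, create a pair of control points:
$$q+\eta(s-\xi)e_1\ \text{ with label }+1,\qquad q+\eta(s+\xi)e_1\ \text{ with label }-1.$$

The midpoints $(q+q')/2$, for $q\in T_k$, $q'\in T_l$ and $k\ne l$, form a compact subset of the open convex set where all $g_j<0$. Fix a rational polytope $Z$ inside that open set whose interior contains these midpoints. It does not depend on $\nu$. Its vertices, labelled $-1$, are the remaining control points. Put $E_0=2SK(D+1)$.

**Claim.** *For small $\eta$ and $\xi$, the following hold.*

(a) *Every neuron errs on at least $E_0$ control points.*

(b) *The model neuron of standard vectors errs on exactly $E_0$ of them.*

(c) *There is an integer $V=O(H)$, with $V\ge MH$, such that the following holds. If a neuron errs on exactly $E_0$ control points, then after permuting and positively rescaling its units, they differ from those of a model neuron with all $\|v_k\|_\infty\le V$ by $O(\eta\xi)$ on any fixed bounded set.*

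The region predicted $-1$ meets the line of a probe in an interval. So at most one of the $2S+1$ pairs on that line has both points correct. This proves (a).

For (b), all units are negative at the vertices of $Z$, and all units except $k$ are negative at the pairs of a probe $q\in T_k$. Unit $k$ has value $\eta(v_k\cdot\hat q-t)$ at $q+\eta te_1$. It classifies the pair with $s=v_k\cdot\hat q$ correctly and makes one error on each other pair.

For (c), equality forces all vertices of $Z$ to be correct, and each probe to have one entirely correct pair. Let $U_k$ be the set of units that fire at the positive point of some such pair belonging to $T_k$. Each $U_k$ is nonempty. A unit in $U_k\cap U_l$ with $k\ne l$ would fire at the midpoint of two such points. That midpoint lies in $Z$, where no unit fires. So the $K$ sets $U_k$ are disjoint, and each consists of a single unit.

The unit in $U_k$ separates the correct pair of every probe $q_{k,i}$. Let $s_i$ be the integer of that pair. The unit has a negative coefficient of $x_1$, so after rescaling it equals $g_k+\eta\phi$, where $\phi$ is affine in $x_2,\dots,x_D$ and
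$$|\phi(q_{k,i})-s_i|\le\xi\qquad(0\le i\le D).$$
It follows that $s_1+\tau(s_2-s_1)$ is within $2\xi$ of the integer $s_0$. If $s_2\ne s_1$, then $\tau\le|\tau(s_2-s_1)|\le1/2$, which is a contradiction once $2\xi<\tau$. Hence $s_2=s_1$.

Consider the affine function of $x_2,\dots,x_D$ that equals $s_i$ at $q_{k,i}$ for $1\le i\le D$. Its coefficient of $x_i$ is $M(s_i-s_1)$, which vanishes for $i=2$. Its constant term is an integer because $q_{k,1}$ is an integer point. It is therefore $v_k\cdot\hat x$ for an integer vector $v_k$ of norm $O(S)$. It differs from $\phi$ by $O(\xi)$ on any fixed bounded set. This proves the claim.

*Step 4: edge points.* Consider an edge of $G$ whose endpoints lie in blocks with pairs $(k,a)$ and $(l,b)$ and primes $p$ and $p'$. Choose $y'\in\{0,\dots,pp'-1\}^d$ congruent to the $a$-th unit vector modulo $p$ and to the $b$-th unit vector modulo $p'$. If $p=p'$, the blocks coincide and so do the two conditions.

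For any $y\equiv y'\pmod{pp'}$, the integers $v_k\cdot y$ and $v_l\cdot y$ determine whether the edge is cut. If $k=l$, the first integer alone determines this, and we replace $l$ by any other index. Thus $k\ne l$, and the indicator that the edge is cut has the form $\chi(v_k\cdot y,\,v_l\cdot y)$ with $\chi$ taking values in $\{0,1\}$.

Take $y=y'+Mpp'\,\hat o_{kl}$. Then $y_d>0$, $\|y\|_1=2^{O(\sqrt\nu)}$, and $y/y_d$ is within $O(1/M)$ of $\hat o_{kl}$, where the last constant does not depend on $M$. Let $R=H\cdot2^{O(\sqrt\nu)}$ be an integer that bounds $V\|y\|_1$ for all edges.

For integers $i,j\in[-R,R]$, let $z_{ij}$ be the point $x$ with
$$\hat x=y/y_d,\qquad g_k(x)=-\eta(i+\tfrac12)/y_d,\qquad g_l(x)=-\eta(j+\tfrac12)/y_d.$$
These equations determine $x_1$ and $x_2$ because $k\ne l$. For large $M$ and small $\eta$, the point $z_{ij}$ is close to $o_{kl}$.

Consider a model neuron whose vectors have sup norm at most $V$. At $z_{ij}$, every unit other than $k$ and $l$ is below $-1/4$. Units $k$ and $l$ have the values
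$$\frac{\eta}{y_d}\Big(v_k\cdot y-i-\frac12\Big)\qquad\text{and}\qquad\frac{\eta}{y_d}\Big(v_l\cdot y-j-\frac12\Big).\tag{4}$$
So this neuron predicts $-1$ at $z_{ij}$ exactly when $i\ge v_k\cdot y$ and $j\ge v_l\cdot y$.

Set $\chi=0$ outside $[-R,R]^2$, and define
$$\mu_{ij}=\chi(i,j)-\chi(i+1,j)-\chi(i,j+1)+\chi(i+1,j+1).$$
Insert $|\mu_{ij}|\le2$ copies of $z_{ij}$, labelled $-1$ if $\mu_{ij}>0$ and $+1$ if $\mu_{ij}<0$.

On the edge points of all edges together, any neuron has loss $E_1-\Gamma$. Here $E_1$ is the sum of all positive $\mu_{ij}$, and $\Gamma$ is the sum of the $\mu_{ij}$ over the positions predicted $-1$. For a model neuron as above, the sum for each edge telescopes to $\chi(v_k\cdot y,v_l\cdot y)$. Hence $\Gamma$ is the size of the encoded cut.

For an arbitrary neuron, fix an edge and a value of $j$. The points $z_{ij}$ lie in order on a line, so those predicted $-1$ form an interval of values of $i$. The sum of $\mu_{ij}$ over an interval telescopes and is at most $2$. Hence $\Gamma\le2\nu^2(2R+1)$.

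*Step 5: the optimum.* The arguments above require only that $\eta(S+V+R)$ be below a suitable constant and that $2\xi<\tau$. We also require the error $O(\eta\xi)$ in part (c) of the claim to be less than $1/4$ and less than every margin $\eta/(2y_d)$ in (4). All of this holds with $\eta=\xi=2^{-c\nu}$ for a large integer constant $c$.

Repeat each control point $\Lambda=2\nu^2(2R+1)+1$ times. A neuron with more than $E_0$ control errors then has loss greater than $\Lambda E_0+E_1$. By (c), a neuron with exactly $E_0$ control errors agrees with a model neuron on all edge points. Its loss is therefore $\Lambda E_0+E_1$ minus the size of some cut. By (b), every cut is obtained in this way. The optimal loss is thus
$$\Lambda E_0+E_1-\operatorname{maxcut}(G).$$

The number of points is
$$O(\Lambda S+\nu^2R^2)=H^2\cdot2^{O(\sqrt\nu)}=2^{\,2\nu/((D-1)K)+O(\sqrt\nu)}.$$
The primes can be found in time $2^{O(\sqrt\nu)}$. Each point has coordinates of $O(\nu)$ bits and is then computed in time polynomial in $\nu$. ∎
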